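\documentclass[letterpaper,10pt,conference]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Xh}{\hat{X}}
\newcommand{\xh}{\hat{x}}
\newcommand{\alb}{\bar{\alpha}}
\newcommand{\beb}{\bar{\beta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\LARGE \bf A Short Derivation of the Indirect Rate-Distortion Function\\
of a Bernoulli Source in Bit-Flipping Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bernoulli source, possibly biased, is observed through a binary symmetric channel and is to be reconstructed under Hamming distortion from a compressed version of the observations. Kipnis, Rini and Goldsmith expressed the rate-distortion function of this problem through the root of a scalar equation. We give a short elementary proof of their formula. The converse is one application of Gibbs' inequality, and achievability follows from an explicit test channel. The main difficulty of the original proof is to show that the probabilities assigned to the two reconstruction symbols are non-negative. Here this takes one subtraction per symbol: each probability is a positive multiple of the gap between the distortion of a constant reconstruction and the target distortion.
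\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

The Rate-Distortion Function (RDF) of a Bernoulli$(\alpha)$ source under Hamming distortion has a familiar two-step derivation \cite[Thm.~10.3.1]{CT}. One bounds the conditional entropy of the source given its reconstruction, and then exhibits a \emph{backward} channel, from the reconstruction to the source, that meets the bound. At distortion $D$ the input probabilities of this channel are
\begin{equation} \label{eq:classical}
\frac{1-\alpha-D}{1-2D} \qquad \text{and} \qquad \frac{\alpha-D}{1-2D},
\end{equation}
and they are visibly positive for $D<\alpha\leq 1/2$.

In \emph{indirect}, or \emph{remote}, source coding the encoder sees only a noisy version of the source, and the smallest rate that meets a given distortion is the indirect RDF (iRDF). When a biased binary source is observed through a Binary Symmetric Channel (BSC), an observed $0$ and an observed $1$ are not equally reliable. The optimal backward channel is then asymmetric, and it depends on $D$ through the root of a transcendental equation. It is no longer evident that its input probabilities are non-negative. This paper shows that the numerators in \eqref{eq:classical} survive the noise, so that the two-step derivation can still be completed.

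\emph{\bf Related Work:}
Source coding with a fidelity criterion is due to Shannon \cite{Shannon}, and its indirect version to Dobrushin and Tsybakov \cite{DT}. Berger \cite[Sec.~3.5]{Berger} and Witsenhausen \cite{Wits} describe the reduction of the indirect problem to a direct one. The iRDF of an unbiased binary source is an exercise in Berger's book \cite[Exc.~3.8]{Berger}.

The formula for a biased source is the main theorem of Kipnis, Rini and Goldsmith \cite[Thm.~III.2]{KRG}, and theirs is the only earlier proof known to us. They apply Gallager's dual characterization of the RDF \cite[Thm.~9.4.1]{Gallager} to obtain a lower bound with a parameter $r$, optimized at some $r^\star$. The bound is tight if two multipliers $w_0,w_1$ are non-negative at $r^\star$. Their appendix addresses this by studying the limits and monotonicity of both multipliers as functions of $r$, and by comparing the zero of $w_1$ with $r^\star$ through two auxiliary functions.

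Our lower bound is the one found in \cite{KRG}, reached by the textbook entropy argument of \cite{CT}. A recent tutorial \cite{Krish} presents both the Lagrangian and the entropy argument for the noiseless case. The exponential form of the backward channel is classical \cite{Berger,Gallager}. It also appears in the economics of rational inattention, where Caplin and Dean \cite{CD} solve problems with a fixed multiplier by first finding the posteriors and then mixing them to match the prior.

\emph{\bf Contributions:}
We prove the main theorem of \cite{KRG} over its whole range, including the existence and uniqueness of the root and the endpoints, at which the formula may have to be read as a limit. The new step is the pair of identities \eqref{eq:key}, which gives the signs of $w_0$ and $w_1$ directly and replaces the appendix just described. No duality theorem or optimality condition is used. Beyond elementary calculus, the proof needs only Gibbs' inequality and the general coding theorem from which \cite{KRG} also starts.

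Sec.~\ref{sec:problem} sets up the model and recalls these two facts. Sec.~\ref{sec:results} states and proves the formula, and Sec.~\ref{sec:conclusions} contains closing remarks.

\section{Problem Statement}
\label{sec:problem}

Let $(X_i,Y_i)$, $i\geq 1$, be i.i.d.\ copies of a pair $(X,Y)$ of binary random variables. An encoder maps the observations $Y^n$ to one of at most $e^{nR}$ messages, from which a decoder forms $\Xh^n\in\{0,1\}^n$. The iRDF $R_{X|Y}(D)$ is the infimum of the rates $R$ for which some sequence of such codes satisfies
\[
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n \Prob(X_i\neq \Xh_i)\leq D.
\]
Logarithms are natural, $\bar{t}\triangleq 1-t$, and $h(t)\triangleq -t\log t-\bar t\log\bar t$.

\subsection{Relevant results}

The coding theorem for memoryless indirect sources \cite{DT}, \cite[Sec.~3.5]{Berger}, \cite{Wits} states that
\begin{equation} \label{eq:coding}
R_{X|Y}(D)=\min\bigl\{ I(Y;\Xh) \,:\, \Prob(X\neq\Xh)\leq D \bigr\},
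\end{equation}
where the minimum is over binary $\Xh$ such that $X-Y-\Xh$ is a Markov chain. If no such $\Xh$ meets the constraint, then $D$ is not attainable at any rate.

Gibbs' inequality, that is, the non-negativity of relative entropy \cite[Thm.~2.6.3]{CT}, states that for any pair $(Y,\Xh)$ and any channel $Q(y|\xh)$,
\begin{equation} \label{eq:gibbs}
H(Y|\Xh)\leq \E\bigl[-\log Q(Y|\Xh)\bigr],
\end{equation}
with equality when $Q$ is the conditional law of $Y$ given $\Xh$.

\subsection{Indirect RDF of a Bernoulli source}

From now on $X$ is Bernoulli$(\alpha)$ and $Y=X\oplus Z$, where $Z$ is Bernoulli$(p)$ and independent of $X$. Relabeling the symbols, and leaving aside the trivial constant source, we take $0<\alpha\leq 1/2$ and $0\leq p\leq 1/2$. As in \cite{KRG}, put
\begin{equation} \label{eq:uv}
\beta\triangleq\Prob(Y=1)=\alpha\bar p+\alb p,\qquad
u\triangleq\frac{\alpha-p}{\beta},\qquad
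v\triangleq\frac{\alb-p}{\beb}.
\end{equation}

\section{Results}
\label{sec:results}

\subsection{Preliminaries}

The numbers $u$ and $v$ are the costs of disagreeing with the observation. Define $c(y,\xh)$ by
\[
c(1,0)=u,\qquad c(0,1)=v,\qquad c(0,0)=c(1,1)=0.
\]

\begin{prop} \label{prop:cost}
If $\Xh$ is binary and $X-Y-\Xh$ is a Markov chain, then $\Prob(X\neq\Xh)=p+\E\,c(Y,\Xh)$.
\end{prop}

\begin{IEEEproof}
The choice $\Xh=Y$ errs with probability $p$. Given $Y=1$, answering $0$ instead of $1$ adds $(\alpha\bar p-\alb p)/\beta=u$ to the conditional error probability. Given $Y=0$, answering $1$ instead of $0$ adds $(\alb\bar p-\alpha p)/\beb=v$.
\end{IEEEproof}

Thus \eqref{eq:coding} becomes
\begin{equation} \label{eq:maxent}
R_{X|Y}(D)=h(\beta)-\max\bigl\{H(Y|\Xh)\,:\,\E\,c(Y,\Xh)\leq D-p\bigr\},
\end{equation}
where the maximum is over binary pairs $(Y,\Xh)$ with $\Prob(Y=1)=\beta$.

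The constant reconstruction $\Xh=0$ shows that $R_{X|Y}(D)=0$ for $D\geq\alpha$. If $p\geq\alpha$ there is nothing more to determine: then $u\leq 0\leq v$, so $\E\,c(Y,\Xh)\geq\beta u=\alpha-p$ and no $D<\alpha$ is attainable. If $p<\alpha$, then $u,v>0$ and no $D<p$ is attainable. This leaves the range $p\leq D\leq\alpha$.

\subsection{Main Result}

\begin{thm}[Kipnis, Rini and Goldsmith \cite{KRG}] \label{thm:main}
Let $0\leq p<\alpha\leq 1/2$, and define
\begin{align*}
g(r)&\triangleq r(D-p)+\log\bigl(1-e^{-r(u+v)}\bigr)-\beb\log\bigl(1-e^{-ru}\bigr)-\beta\log\bigl(1-e^{-rv}\bigr),\\
\varphi(r)&\triangleq\frac{\beb u}{e^{ru}-1}+\frac{\beta v}{e^{rv}-1}-\frac{u+v}{e^{r(u+v)}-1},
\end{align*}
with the values at $r=0$ and $r=\infty$ understood as limits. For $p\leq D\leq\alpha$ the equation $\varphi(r)=D-p$ has a unique solution $r^\star\in[0,\infty]$, and
\[
R_{X|Y}(D)=\begin{cases} h(\beta)-g(r^\star), & p\leq D\leq\alpha,\\ 0, & D\geq\alpha.\end{cases}
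\]
The solution is finite and positive unless $D=p$ or $D=\alpha=1/2$.
\end{thm}

\begin{IEEEproof}
\emph{The root.}
Clearly $\varphi(\infty)=0$, and the expansion $1/(e^x-1)=1/x-1/2+O(x)$ gives $\varphi(0)=(\beta u+\beb v)/2=1/2-p$. For $r>0$,
\[
\varphi'(r)=k(u+v)-\beb\,k(u)-\beta\,k(v),\qquad k(t)\triangleq\Bigl(\frac{t}{2\sinh(rt/2)}\Bigr)^2 .
\]
Since $\sinh(x)/x$ is strictly increasing for $x>0$, the function $k$ is strictly decreasing, so $\varphi'<0$. Hence $r^\star$ exists and is unique.

If $D=p$, then $r^\star=\infty$ and $g(r^\star)=0$. This agrees with \eqref{eq:maxent}, where the constraint forces $\Xh=Y$. If $D=\alpha=1/2$, then $r^\star=0$ and $u=v$, so $g(r^\star)=\log 2=h(\beta)$, as required. In all other cases $r\triangleq r^\star$ lies in $(0,\infty)$, and we show that the maximum in \eqref{eq:maxent} is $g(r)$.

\smallskip
\emph{Converse.}
Put
\[
a\triangleq\frac{1}{e^{ru}-1},\qquad b\triangleq\frac{1}{e^{rv}-1},\qquad N\triangleq 1+a+b,
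\]
so that $e^{-ru}=a/(1+a)$, $e^{-rv}=b/(1+b)$ and $e^{r(u+v)}-1=N/(ab)$. Define a backward channel $Q(y|\xh)$ by
\[
\begin{pmatrix} Q(0|0) & Q(0|1)\\ Q(1|0) & Q(1|1)\end{pmatrix}
\triangleq\frac1N\begin{pmatrix} 1+b & b\\ a & 1+a\end{pmatrix}.
\]
Its entries satisfy
\[
Q(y|\xh)=Q(y|y)\,e^{-rc(y,\xh)},\qquad
Q(0|0)=\frac{1-e^{-ru}}{1-e^{-r(u+v)}},\qquad
Q(1|1)=\frac{1-e^{-rv}}{1-e^{-r(u+v)}}.
\]
By \eqref{eq:gibbs}, every pair allowed in \eqref{eq:maxent} therefore has
\begin{equation} \label{eq:converse}
H(Y|\Xh)\;\leq\; r\,\E\,c(Y,\Xh)-\beb\log Q(0|0)-\beta\log Q(1|1)\;\leq\; g(r).
\end{equation}
Both inequalities are equalities if the pair has backward channel $Q$ and $\E\,c(Y,\Xh)=D-p$.

\smallskip
\emph{Achievability.}
To construct such a pair, let
\[
w_0\triangleq\beb N-b,\qquad w_1\triangleq\beta N-a,\qquad J(y,\xh)\triangleq w_{\xh}\,Q(y|\xh).
\]
Since $w_0+w_1=1$,
\begin{equation} \label{eq:marginal}
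J(1,0)+J(1,1)=\frac{a+w_1}{N}=\beta,\qquad J(0,0)+J(0,1)=\frac{b+w_0}{N}=\beb,
\end{equation}
and by the choice of $r$,
\begin{equation} \label{eq:cost}
uJ(1,0)+vJ(0,1)=\beb ua+\beta vb-(u+v)\frac{ab}{N}=\varphi(r)=D-p.
\end{equation}
It remains to see that $w_0,w_1\geq 0$. Multiply the two equations in \eqref{eq:marginal} by $u$ and $v$, respectively, and subtract \eqref{eq:cost} from each. As $\beta u=\alpha-p$ and $\beb v=\alb-p$, the result is
\begin{equation} \label{eq:key}
w_1\cdot\frac{u(1+a)-vb}{N}=\alpha-D,\qquad
w_0\cdot\frac{v(1+b)-ua}{N}=\alb-D.
\end{equation}
Both fractions are positive, because $1-e^{-x}<x<e^x-1$ for $x>0$ places $ua$ and $vb$ below $1/r$, and $u(1+a)$ and $v(1+b)$ above it. Since $D\leq\alpha\leq\alb$, we get $w_0,w_1\geq 0$. So $J$ is the law of a pair $(Y,\Xh)$ with $\Prob(Y=1)=\beta$, backward channel $Q$ and $\E\,c(Y,\Xh)=D-p$. This pair attains equality in \eqref{eq:converse}.
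\end{IEEEproof}

\begin{rem}
The statement above corrects two misprints in \cite[Thm.~III.2]{KRG}. The definition of $v$ there lacks the division sign that appears in the proof. The zero branch is printed with the condition $D>\min\{\alpha,p\}$, while the intended condition is $D\geq\alpha$, as in \cite[Prop.~III.1]{KRG}. We have also made explicit the two endpoints at which $r^\star$ is a limit.
\end{rem}

The identities \eqref{eq:key} have a simple meaning. The constant reconstruction $0$ has distortion $\alpha$, and $\Xh$ can improve on it only when $\Xh=1$. The total improvement $\alpha-D$ is thus $w_1$ times the average gain from answering $1$, and this gain is the first fraction in \eqref{eq:key}. The second identity makes the same comparison with the constant reconstruction $1$. Both are linear in $J$, which is why they can be used before $J$ is known to be a probability distribution.

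The two classical cases, $p=0$ and $\alpha=1/2$, both have $u=v=1-2p$. Then $a=b$ and \eqref{eq:cost} reads $ua/N=D-p$, so $Q$ is a BSC with crossover probability $\Delta\triangleq(D-p)/(1-2p)$, and
\[
R_{X|Y}(D)=h(\beta)-h(\Delta),\qquad p\leq D\leq\alpha.
\]
For $\alpha=1/2$ this is the formula of \cite[Exc.~3.8]{Berger}. For $p=0$ it is the direct RDF $h(\alpha)-h(D)$. In that case both fractions in \eqref{eq:key} equal $1/N=1-2D$, and we recover \eqref{eq:classical}.

\section{Conclusions}
\label{sec:conclusions}

Under Hamming distortion, the iRDF of a Bernoulli source observed through a BSC follows from the same two steps as its direct RDF: an entropy bound, and a backward channel that meets it. The noise makes the parameter $r^\star$ of this channel implicit, but no estimate of $r^\star$ is needed. The equation that defines it says that the test channel has distortion $D$, and comparing $D$ with the distortions of the two constant reconstructions shows that the test channel is valid.

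\begin{thebibliography}{9}

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{Shannon}
C.~E. Shannon, ``Coding theorems for a discrete source with a fidelity criterion,'' \emph{IRE Nat. Conv. Rec.}, part~4, pp.~142--163, 1959.

\bibitem{DT}
R.~Dobrushin and B.~Tsybakov, ``Information transmission with additional noise,'' \emph{IRE Trans. Inf. Theory}, vol.~8, no.~5, pp.~293--304, 1962.

\bibitem{Berger}
T.~Berger, \emph{Rate Distortion Theory: A Mathematical Basis for Data Compression}. Prentice-Hall, 1971.

\bibitem{Wits}
H.~S. Witsenhausen, ``Indirect rate distortion problems,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, no.~5, pp.~518--521, 1980.

\bibitem{KRG}
A.~Kipnis, S.~Rini, and A.~J. Goldsmith, ``Indirect rate-distortion function of a binary i.i.d source,'' arXiv:1505.04875, 2015.

\bibitem{Gallager}
R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

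\bibitem{Krish}
B.~Krishnamachari, ``Finite block length rate-distortion theory for the Bernoulli source with Hamming distortion: A tutorial,'' arXiv:2602.24243, 2026.

\bibitem{CD}
A.~Caplin and M.~Dean, ``Behavioral implications of rational inattention with Shannon entropy,'' NBER Working Paper 19318, 2013.

\end{thebibliography}

\end{document}
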